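# The Fenchel–Rockafellar duality formula in Archimedean ordered vector spaces: Asplund spaces and well-positioned domains

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Convex programming with values in an ordered vector space $Z$ has a full duality theory when $Z$ is an order complete vector lattice; see Zowe [23], Kusraev and Kutateladze [14] and, for biconjugates, [5], [7]. Zălinescu [21, Theorem 2.3] proved its perturbational form. Let $\Delta$ be the convex hull of the set of admissible perturbations. If $0$ is in the intrinsic core of $\Delta$ and the value of the convexified problem exists, then this value is the maximum of the dual problem. That statement implies the Hahn–Banach theorem for $Z$, so it forces order completeness (Bonnice and Silverman [3], To [19], Ioffe [10]). The results known to us for other ranges keep a substitute for completeness. They give subgradients under chain completeness or compactness conditions ([22], [8], [4], [17]), or dominated extensions under countable interpolation [9].

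We show that the equality of the two values, without attainment, holds in **every** directed Archimedean space $Z$, on a class of domains which we determine exactly. Thus $Z$ may be $C[0,1]$ or the space of symmetric matrices. Assume that the problem is qualified, i.e. its value is finite and its value function is order bounded above near $0$ in the span of $\Delta$. If the perturbation space $Y$ is Asplund and $\Delta$ is well-positioned (for instance bounded), then there is no duality gap, and continuous multipliers of rank at most two suffice (Theorem 2.2). We derive this from Theorem 2.1, which computes the value of the rank-two dual under a growth condition, with no qualification. In vector lattices, a dual Slater condition can replace the assumption on $\Delta$ (Theorem 2.3).

Section 3 gives the converse. For $0\in\operatorname{int}\Delta$, the formula holds for all directed Archimedean $Z$ and all qualified problems only if $Y$ is Asplund and $\Delta$ is well-positioned. We also find the exact condition for each separable $Y$ and each separable nonpolyhedral order unit space $Z$. The Archimedean property is necessary, the rank two is optimal, and the supremum may be unattained. Section 4 contains Fenchel and Kuhn–Tucker formulae. Section 5 returns to the algebraic hypothesis of [21]. There we determine the domains which work for all directed Archimedean ranges, and those ranges which work for all dual feasible problems.

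The method is to apply the theorem of [21] in the Dedekind completion of $Z$. The multiplier so obtained is then replaced by $Z$-valued ones which are feasible everywhere and almost optimal on a band.

## 1. Preliminaries

All spaces are real. $X$ is a vector space. Until Section 5, $Y$ is a normed space with dual $Y^*$ and dual unit ball $B^*$. $Z$ is an ordered vector space whose positive cone $C$ satisfies $C\cap -C=\{0\}$ and $C-C=Z$; thus $Z$ is always directed. It is *Archimedean* if $na\le b$ for all $n\ge1$ implies $a\le0$. We write ${}^iM$ for the intrinsic core of $M$, $P_Y$ for the projection of a product onto $Y$, $L(Y,Z)$ for the space of all linear operators, and $y^*\otimes z$ for the operator $y\mapsto y^*(y)z$.

An Archimedean $Z$ has a *Dedekind completion* $\hat Z$ [12, Section 2.1]. This is the unique order complete vector lattice which contains $Z$ as an ordered subspace and satisfies
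$$f=\sup\{z\in Z:z\le f\}=\inf\{z\in Z:z\ge f\}\qquad(f\in\hat Z).\tag{1.1}$$
We compute suprema and infima in $\hat Z$. By (1.1), a nonempty subset of $Z$ has a supremum in $Z$ exactly when it has one in $\hat Z$ which belongs to $Z$, and then the two agree.

A *projection* $\pi$ always means a band projection of $\hat Z$, and $[f]$ is the projection onto the band generated by $f$. Projections preserve suprema and infima. We shall often use that
$$0\ne\pi\le[f^+]\ \Longrightarrow\ \pi f\ge0\ \text{ and }\ \pi f\ne0.\tag{1.2}$$
In particular, if $\pi f\not\le0$, then $\pi'f\ge0$ for some nonzero $\pi'\le\pi$. The lattice $\hat Z$ is *atomic* if every nonzero projection majorizes one of rank one. For the standard facts on vector lattices see [15].

The theorem of Zălinescu will be used in the following form.

**Theorem 1.1** ([21, Theorem 2.1]). *Let $Y$ be any vector space, $E$ an order complete vector lattice, and $B\subset Y\times E$ a convex set with $0\in{}^i(P_YB)$. If $w\le z$ whenever $(0,z)\in B$, then some $S\in L(Y,E)$ satisfies $w+Sy\le z$ for all $(y,z)\in B$.*

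**Lemma 1.1.** *Let $Z$ be Archimedean, $A\subset Y\times Z$ nonempty and convex, $w\in Z$ and $e\in C$. If $w-\|y\|e\le z$ on $A$, there is $S\in L(Y,\hat Z)$ such that $|Sy|\le\|y\|e$ on $Y$ and $w+Sy\le z$ on $A$.*

Proof. Apply Theorem 1.1 to $B=A+\{(y',z'):z'\ge\|y'\|e\}$. We get
$$w+Sy+nSy'\le z+n\|y'\|e\qquad((y,z)\in A,\ y'\in Y,\ n\ge0).$$
The case $n=0$ is the second assertion. The Archimedean property gives $Sy'\le\|y'\|e$ for all $y'$, hence the first.

We call $Y$ *Asplund* if its completion is an Asplund space. Reflexive spaces and spaces with separable dual are examples. We need only the theorem of Namioka and Phelps ([16]; see also [6, Section I.5]): *$Y$ is Asplund if and only if every nonempty subset of $B^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.*

**Lemma 1.2.** *Let $Z$ be Archimedean, and let $Y$ be Asplund or $\hat Z$ atomic. Let $e\in C$ and $S\in L(Y,\hat Z)$ satisfy $|Sy|\le\|y\|e$. For every projection $\pi\ne0$ and every $\delta>0$ there are a nonzero $\pi_1\le\pi$ and $y^*\in B^*$ such that*
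$$\pi_1|Sy-y^*(y)e|\le\delta\|y\|\,\pi_1e\qquad(y\in Y).$$

Proof. If $\pi e=0$, take $\pi_1=\pi$ and $y^*=0$. Let $\pi e\ne0$. In the atomic case choose $\pi_1\le[\pi e]$ of rank one, and define $y^*$ by $\pi_1Sy=y^*(y)\pi_1e$.

In the Asplund case identify the ideal generated by $\pi e$ with $C(\Omega)$, where $\Omega$ is compact and extremally disconnected and $\pi e$ corresponds to $1$. The formula $\tau(q)(y)=(\pi Sy)(q)$ defines a weak\* continuous map $\tau:\Omega\to B^*$. Some nonempty relatively open subset of $\tau(\Omega)$ has diameter at most $\delta$. Its preimage contains a nonempty clopen set $O$. Take $y^*\in\tau(O)$ and $\pi_1=[\chi_O]$, which acts on $C(\Omega)$ as multiplication by $\chi_O$.

**Lemma 1.3.** *Suppose $Y$ is not Asplund. Then there are $\delta>0$, vectors $y_\sigma$ with $\|y_\sigma\|\le1$ and reals $\alpha_\sigma$, indexed by the finite binary words, and functionals $y^*_\omega\in B^*$, $\omega\in\{0,1\}^{\mathbb N}$, such that*
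$$y^*_\omega(y_\sigma)\le\alpha_\sigma\ \text{ if $\omega$ begins with }\sigma0,\qquad y^*_\omega(y_\sigma)\ge\alpha_\sigma+\delta\ \text{ if $\omega$ begins with }\sigma1.$$

Proof. Take $\delta>0$ and a nonempty $F_\emptyset\subset B^*$ whose nonempty relatively weak\* open subsets all have diameter greater than $\delta$. Given such a subset $F_\sigma$, we can choose $y_\sigma$ and $\alpha_\sigma$ so that both
$$F_{\sigma0}=\{y^*\in F_\sigma:y^*(y_\sigma)<\alpha_\sigma\},\qquad F_{\sigma1}=\{y^*\in F_\sigma:y^*(y_\sigma)>\alpha_\sigma+\delta\}$$
are nonempty. By compactness, the weak\* closures of the sets $F_\sigma$, with $\sigma$ an initial segment of $\omega$, have a common point $y^*_\omega$.

**Remark 1.1.** Both devices are known in Banach space theory. The argument of Lemma 1.2 is used for operators into spaces of continuous functions in [2]. Lemma 1.3 is a simple form of the tree construction of Stegall [18].

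The next notion is due to Adly, Ernst and Théra [1]. We state it in an equivalent form.

**Definition 1.1.** A convex set $\Delta\subset Y$ is *well-positioned* if there are $y_0^*\in Y^*$ and $c\in\mathbb R$ such that
$$\|y\|+y_0^*(y)\le c\qquad(y\in\Delta).\tag{1.3}$$

This says that the barrier cone of $\Delta$ has an interior point. Bounded sets satisfy (1.3) with $y_0^*=0$. A finite-dimensional convex set is well-positioned exactly when it contains no line.

## 2. Duality Theory

Let $\Phi:D(\Phi)\subset X\times Y\to Z$ be an operator with nonempty domain, not necessarily convex. Put
$$A=\operatorname{co}\{(y,z):\Phi(x,y)\le z\text{ for some }x\},\qquad \Delta=P_YA=\operatorname{co}P_YD(\Phi),$$
and $A_0=\{z:(0,z)\in A\}$. As in [21], the primal problem $(\mathcal P)$ is to minimize $\Phi(x,0)$, and its relaxation has the value $\inf\overline{\mathcal P}=\inf A_0$. For convex $\Phi$ the two values coincide. The dual problem is
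$$(\mathcal D)\qquad\text{maximize }w\ \text{ over }(T,w)\in L(Y,Z)\times Z\ \text{ with }\ w+Ty\le\Phi(x,y)\text{ on }D(\Phi).$$
Its constraint is equivalent to $w+Ty\le z$ on $A$. When $Z$ is order complete, the best $w$ for a given $T$ is $-\Phi^c(0,T)$, where $\Phi^c$ is the conjugate operator. So $(\mathcal D)$ is the dual problem of [21].

Let $W$ be the set of all $w$ occurring in feasible pairs. Let $W_k$ be the part obtained when $T$ is a sum of $k$ operators $y^*\otimes z$ with $y^*\in Y^*$, $z\in Z$. We put $\sup\mathcal D=\sup W$ and $\sup\mathcal D_k=\sup W_k$. Every $w\in W$ is a lower bound of $A_0$. There is *no gap* if $W\neq\emptyset$ and $\inf\overline{\mathcal P}=\sup\mathcal D$.

We call $\Phi$ *qualified* if $A_0$ is bounded below and
$$\exists\, r>0,\ z_1\in Z:\quad (y,z_1)\in A\ \text{ for all }y\in\operatorname{span}\Delta\text{ with }\|y\|\le r.\tag{Q}$$

**Remark 2.1.** (Q) is a relative, convexified form of condition (5.3) of [21]. If $\Delta$ is finite-dimensional, (Q) is equivalent to $0\in{}^i\Delta$. Indeed, choose a basis $(y_i)$ of $\operatorname{span}\Delta$ with $\pm y_i\in\Delta$, and use directedness to find $z_1$ with $(\pm y_i,z_1)\in A$ for all $i$.

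Suppose instead that $X,Y$ are Banach spaces, $Z$ is complete in an order unit norm, and $\Phi$ is convex with closed epigraph. Then (Q) holds whenever $\Delta$ is absorbing. This follows from the open mapping theorem of Ursescu [20], applied as in the proof of [21, Theorem 5.2].

Our growth condition is the following.

**(G)** There is $y_0^*\in Y^*$ such that, with $\rho(y)=\|y\|+y_0^*(y)$, for every $e\in C$ one can find $s,b\in Z$ satisfying $s\ge e$ and
$$\Phi(x,y)\ge b+\rho(y)s\quad\text{on }D(\Phi).$$

Borrowing a term from scalar optimization, we call $w\in Z$ *calm* if $w-\|y\|e\le z$ on $A$ for some $e\in C$.

**Proposition 2.1.**

(i) *If* (Q) *holds, every lower bound $w\in Z$ of $A_0$ is calm.*

(ii) *If $\Delta$ is well-positioned and a calm element exists, then* (G) *holds. For bounded $\Delta$ it holds with $y_0^*=0$.*

(iii) *If $e$ is an order unit and $\Phi(x,y)-n\|y\|e$ is bounded below for each $n$, then* (G) *holds with $y_0^*=0$.*

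Proof. (i) Let $(y,z)\in A$, $y\ne0$. The segment joining $(y,z)$ to $(-ry/\|y\|,z_1)$ meets $\{0\}\times Z$, which gives $rz+\|y\|z_1\ge(r+\|y\|)w$. So we may take $e=(z_1-w)/r\in C$.

(ii) Let $w-\|y\|e\le z$ on $A$, and let (1.3) hold. For every $s\ge e$ and $(y,z)\in A$,
$$(\|y\|+2y_0^*(y))s\le(2c-\|y\|)s\le2cs+z-w.$$
Thus (G) holds with $2y_0^*$.

(iii) Every element of $C$ is majorized by some $ne$.

**Lemma 2.1.** *Let $Z$ be Archimedean, and let $T\in L(Y,Z)$ be such that $z-Ty$ is bounded below on $A$. Suppose that $u\in\hat Z$ majorizes every $w$ for which $(T,w)$ is feasible. If $\pi(a+Ty)\le\pi z$ on $A$, then $\pi a\le\pi u$.*

Proof. Put $d=\inf\{z-Ty:(y,z)\in A\}$. By (1.1) we have $d\le u$. Since $\pi$ preserves infima, $\pi a\le\pi d$.

Let $L$ be the set of those $w\in Z$ for which there is $r>0$ such that $w\le z$ whenever $(y,z)\in A$ and $\|y\|\le r$.

**Theorem 2.1.** *Let $Z$ be Archimedean, let $Y$ be Asplund or $\hat Z$ atomic, and let $\Phi$ satisfy* (G).

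(i) *The sets $W_2$ and $L$ are nonempty and have the same upper bounds in $\hat Z$. In particular, if $0\in\Delta$, then*
$$\sup\mathcal D_2=\sup_{r>0}\ \inf\{z:(y,z)\in A,\ \|y\|\le r\}.$$

(ii) *If $\Phi$ is also qualified, then*
$$\inf\overline{\mathcal P}=\sup\mathcal D=\sup\mathcal D_2.\tag{2.1}$$

*If* (G) *holds with $y_0^*=0$, the index $2$ may be replaced by $1$.*

Proof. Since $\rho$ is convex, each inequality in (G) gives $z\ge b+\rho(y)s$ on $A$. Fix one such pair $(s_0,b_0)$, with $s_0\in C$. Given $h\in C$, take another pair $(s_1,b_1)$ with $s_1\ge s_0+h$, and a common lower bound $b(h)\in Z$ of $b_0$ and $b_1$. Using the first pair where $\rho(y)\le0$ and the second where $\rho(y)>0$, we get
$$\rho(y)s_0+\rho(y)^+h\le z-b(h)\qquad((y,z)\in A).\tag{2.2}$$

The main step is the following assertion.

$(*)$ *If $w$ is calm and $u\in\hat Z$ is an upper bound of $W_2$, then $w\le u$.*

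Choose $e\in C$ with $w-\|y\|e\le z$ on $A$, and take $S$ from Lemma 1.1. Fix $\lambda\in(0,1)$ and put $a=(1-\lambda)w+\lambda b(e)$. It suffices to prove $a\le u$, because $\hat Z$ is Archimedean and $\lambda$ is arbitrary.

Suppose $a\not\le u$. Apply Lemma 1.2 with $\pi=[(a-u)^+]$ and $\delta=\lambda/2$, obtaining $\pi_1$ and $y^*$. The element
$$g=\sup_{\|y\|\le1}|Sy-y^*(y)e|\in\hat Z$$
satisfies $0\le g\le2e$ and $\pi_1g\le\frac\lambda2\pi_1e$. We claim that there are $s\in Z$ and a nonzero $\pi_2\le\pi_1$ with
$$s\ge g,\qquad\pi_2s\le\lambda\pi_2e.\tag{2.3}$$
If $\pi_1e=0$, take $s=2e$ and $\pi_2=\pi_1$. If $\pi_1e\ne0$, the inequality $\pi_1(\lambda e-s)\le0$ cannot hold for all $s\in Z$ with $s\ge g$, since (1.1) would then give $\lambda\pi_1e\le\pi_1g\le\frac\lambda2\pi_1e$. Choose $s$ for which it fails and use (1.2). This proves the claim.

Define
$$T=(1-\lambda)\,y^*\otimes e+y_0^*\otimes\big((1-\lambda)s+\lambda s_0\big).$$
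This operator takes its values in $Z$. For $(y,z)\in A$ we have
$$y^*(y)e\le Sy+\|y\|s\le z-w+\|y\|s,\qquad y_0^*(y)s_0\le\rho(y)s_0.$$
Consequently
$$\begin{aligned}Ty&\le(1-\lambda)(z-w)+(1-\lambda)\rho(y)s+\lambda\rho(y)s_0\\&\le(1-\lambda)(z-w)+\lambda\big(\rho(y)s_0+\rho(y)^+s/\lambda\big).\end{aligned}\tag{2.4}$$
By (2.2) with $h=s/\lambda$, the element $(1-\lambda)w+\lambda b(s/\lambda)$ bounds $z-Ty$ from below on $A$.

Next apply $\pi_2$ to (2.4), and use (2.3) together with (2.2) for $h=e$. This gives
$$\pi_2Ty\le\pi_2\big((1-\lambda)(z-w)+\lambda(z-b(e))\big)=\pi_2(z-a).$$
Lemma 2.1 yields $\pi_2(a-u)\le0$, which contradicts (1.2). So $(*)$ holds. If $y_0^*=0$, then $T$ has a single term, and $(*)$ holds for $W_1$.

(i) The pair $(y_0^*\otimes s_0,b_0)$ is feasible, so $b_0\in W_1\subset W_2$. Every element of $W_2$ is calm, because $Z$ is directed. If $w$ is calm with constant $e$, then $w-re\in L$ for all $r>0$. Hence $L\ne\emptyset$, and every upper bound of $L$ majorizes $W_2$.

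Conversely, let $w\in L$ with radius $r$. Choose $e_0\in C$ with $b_0-\|y\|e_0\le z$ on $A$, and $e_1\in C$ with $re_1\ge w-b_0$. Considering separately $\|y\|\le r$ and $\|y\|>r$, we find $w-\|y\|(e_0+e_1)\le z$ on $A$. Thus $w$ is calm and $(*)$ applies. The displayed formula follows from (1.1).

(ii) By Proposition 2.1(i) and $(*)$, every lower bound of $A_0$ in $Z$ is majorized by $\sup W_2$. By (1.1), $\inf A_0\le\sup W_2\le\sup W\le\inf A_0$.

Proposition 2.1(i), (ii) and Theorem 2.1(ii) now give our main result.

**Theorem 2.2.** *Let $Z$ be Archimedean, and let $Y$ be Asplund or $\hat Z$ atomic. If $\Phi$ is qualified and $\Delta$ is well-positioned, then*
$$\inf\overline{\mathcal P}=\sup\mathcal D=\sup\mathcal D_2.$$
*If one of these values exists in $Z$, so do the others. If $\Delta$ is bounded, they also equal $\sup\mathcal D_1$.*

**Remark 2.2.** For order complete $Z$, [21] gives attainment and needs no assumption on $Y$ or on the shape of $\Delta$. In that case Theorem 2.2 adds only the bound on the rank. Rank-one multipliers are familiar from scalarization [11], where the dual inequality is tested on a single positive functional. Here it holds in the order of $Z$.

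In a lattice a multiplier can be cut off outside a band, and then linear growth is enough.

**Theorem 2.3.** *Let $Z$ be an Archimedean vector lattice, let $Y$ be Asplund or $\hat Z$ atomic, and let $\Phi$ be qualified. Suppose that*
$$\Phi(x,y)\ge b+T_0y+\|y\|s_0\quad\text{on }D(\Phi)$$
*for some $b\in Z$, $T_0\in L(Y,Z)$ and a weak order unit $s_0\in C$. Then there is no gap, and multipliers of the form $T_0+y^*\otimes z$ suffice.*

Proof. The assumed inequality passes to $A$. By (Q), $-T_0y\le z_1-b$ for $y\in\operatorname{span}\Delta$ with $\|y\|\le r$. So $\Phi(x,y)-T_0y$ is again qualified, and we may assume $T_0=0$. Since $Z$ is a lattice, every $f\ge0$ in $\hat Z$ is the supremum of $Z\cap[0,f]$. In particular $\pi s_0\ne0$ for every $\pi\neq0$.

Let $u$ be an upper bound of $W_1$, and let $w\in Z$ be a lower bound of $A_0$. Take $e$ and $S$ from Proposition 2.1(i) and Lemma 1.1. As before, it is enough to show that $a=(1-\lambda)w+\lambda b\le u$ for $\lambda\in(0,1)$.

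Suppose not. By the Archimedean property and (1.2), there are $N\ge1$ and a nonzero $\pi\le[(a-u)^+]$ with $\pi e\le N\pi s_0$. Apply Lemma 1.2 with $\delta=\lambda/(2N)$, obtaining $\pi_1$ and $y^*$. There are $e'\in Z$ and a nonzero $\pi_2\le\pi_1$ such that
$$0\le e'\le\pi_1e,\qquad\pi_2e'\ge(1-\delta)\pi_2e.$$
Indeed, this is trivial if $\pi_1e=0$. Otherwise some $e'\in Z\cap[0,\pi_1e]$ is not majorized by $(1-\delta)\pi_1e$, and (1.2) applies.

Put $T=(1-\lambda)y^*\otimes e'$. On $A$ we have $\|y\|s_0\le z-b$ and $(Sy)^+\le z-w\wedge b$. Also
$$y^*(y)e'\le(y^*(y)\pi_1e)^+\le(Sy)^++\delta N\|y\|s_0.$$
Hence $Ty\le(1-\lambda)(z-w\wedge b)+\lambda(z-b)$, so $z-Ty$ is bounded below on $A$. Moreover
$$\pi_2\,y^*(y)e'\le\pi_2(Sy+2\delta\|y\|e)\le\pi_2(Sy+\lambda\|y\|s_0),$$
so that $\pi_2Ty\le\pi_2(z-a)$. Lemma 2.1 gives $\pi_2(a-u)\le0$, contrary to (1.2).

## 3. The necessity of the hypotheses

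Let $K$ be a compact Hausdorff space. We consider subspaces $Z\subset C(K)$, ordered pointwise, which contain the constants and have the following property.

**(P)** For every nonempty open $O\subset K$, some $p\in Z$ with $p\ge0$ vanishes at a point of $O$ and is strictly positive on $K\setminus O$.

The space $C(K)$ has this property. Moreover, every nonzero Archimedean space with an order unit has such a representation (compare [13]). To see this, let $K$ be the weak\* closure of the set of extreme states. Kadison's representation embeds $Z$ in $C(K)$ as an ordered subspace. If $O=K$, take $p=0$. Otherwise $O$ contains an extreme state $t$, which by Milman's theorem lies outside the closed convex hull of $K\setminus O$. So $z(t)<\min_{K\setminus O}z$ for some $z\in Z$, and $p=z-\min_Kz$ works.

We denote this compact space by $K_Z$. It is metrizable when $Z$ is separable in the order unit norm. It is finite exactly when $Z$ is finite-dimensional with a polyhedral cone.

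Let $\Delta\subset Y$ be convex with $0\in\Delta$, and let $(\tau_t)_{t\in K}$ be a pointwise bounded family of linear functionals on $Y$. Take $X=Z$ and
$$\Phi_\tau(x,y)=x,\qquad D(\Phi_\tau)=\{(x,y):y\in\Delta,\ x(t)\ge\tau_t(y)\text{ for all }t\in K\}.$$
This operator is convex, $P_YD(\Phi_\tau)=\Delta$, and the primal problem has the minimum $0$. If $0\in\operatorname{int}\Delta$ and all $\tau_t$ lie in $B^*$, then $\Phi_\tau$ is qualified.

**Lemma 3.1.** *Let $(T,w)$ be feasible for the dual of $\Phi_\tau$. If $y\in\Delta$ and $\tau_t(y)\le\alpha$ for all $t$ in an open set $O$, then $w+Ty\le\alpha$ on $\overline O$.*

Proof. Otherwise the open set $O'=\{t\in O:(w+Ty)(t)>\alpha\}$ is nonempty. Take $p$ from (P) for $O'$. For large $M$ we have $(\alpha+Mp,y)\in D(\Phi_\tau)$, so $w+Ty\le\alpha+Mp$. This fails at a zero of $p$ in $O'$.

**Lemma 3.2.** *Let $(G_j)_{j\in J}$ be disjoint open subsets of $K$ whose closures have a common point $t_0$. Let $q=\sup_{j\in J}l_j$ be a seminorm on $Y$, with each $l_j$ linear. Put $\tau_t=l_j$ on $G_j$ and $\tau_t=0$ elsewhere. If the dual of $\Phi_\tau$ is feasible, then $q+l$ is bounded above on $\Delta$ for some linear functional $l$.*

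Proof. Let $(T,w)$ be feasible and put $l(y)=(Ty)(t_0)$. By Lemma 3.1, $w(t_0)+l(y)\le\inf_jl_j(y)=-q(y)$ for $y\in\Delta$.

If $q$ is the norm and $0\in\operatorname{int}\Delta$, then $l$ is bounded above near $0$. It is therefore continuous, and the conclusion says that $\Delta$ is well-positioned.

A nonisolated point $t_0$ of a metric space always lies in the closures of infinitely many disjoint open sets. Indeed, take points at distances $r_k>0$ from $t_0$, with $r_{k+1}<r_k/3$. The open balls of radius $r_k/2$ around them are disjoint, and we can split them into infinitely many infinite families.

**Theorem 3.1.** *Let $Z\ne\{0\}$ be Archimedean with an order unit, and separable in the order unit norm. Let $\Delta\subset Y$ be convex with $0\in\operatorname{int}\Delta$. Consider the assertion*

(N) *there is no gap for any $X$ and any qualified $\Phi$ with values in $Z$ and $\operatorname{co}P_YD(\Phi)=\Delta$.*

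(i) *If $Y$ is not Asplund and the isolated points of $K_Z$ are not dense, then* (N) *fails for a convex $\Phi$.*

(ii) *If $Y$ is separable and $K_Z$ is infinite, then* (N) *holds if and only if $\Delta$ is well-positioned and, in addition, $Y$ is Asplund or the isolated points of $K_Z$ are dense.*

Proof. Write $K=K_Z$.

(i) Let $U\subset K$ be a nonempty open set containing no isolated point, and let $(t_n)$ be a dense sequence in $U$. By the observation above, there is an open set $G_n^0$ such that $t_n$ lies in the closures of both $G_n^0$ and $G_n^1=K\setminus\overline{G_n^0}$. Define $\omega(t)\in\{0,1\}^{\mathbb N}$ by letting $\omega(t)_n=1$ exactly when $t\in G_n^1$. With the notation of Lemma 1.3, put $\tau_t=y^*_{\omega(t)}$.

For a word $\sigma$ of length $n$ let $O_\sigma=\bigcap_{k\le n}G_k^{\sigma_k}$. On this open set $\omega(t)$ begins with $\sigma$. Each $G_k^0\cup G_k^1$ is open and dense. Hence, for $i=0,1$, the finitely many sets $O_\sigma$ with $\sigma$ of length $n$ and ending in $i$ have a union which is dense in $G_n^i$. So $t_n\in\overline{O_\sigma}$ for two distinct words of length $n$. If $\nu$ is their longest common initial segment, then
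$$t_n\in\overline{O_{\nu0}}\cap\overline{O_{\nu1}}.$$

Choose $r>0$ such that $\Delta$ contains the closed ball of radius $r$ around $0$. Let $(T,w)$ be feasible for the dual of $\Phi_\tau$. Lemma 3.1, applied to $\pm ry_\nu$, gives
$$w(t_n)+r(Ty_\nu)(t_n)\le r\alpha_\nu,\qquad w(t_n)-r(Ty_\nu)(t_n)\le-r(\alpha_\nu+\delta).$$
Adding, we get $w(t_n)\le-r\delta/2$ for all $n$. Thus $w\le-r\delta/2$ on $U$, and also $w\le0$ on $K$.

Take $p$ from (P) for $U$, and $M\ge0$ with $Mp\ge r\delta/2$ off $U$. Then $Mp-r\delta/2$ majorizes $W$ and takes a negative value. So the primal value $0$ is not the supremum of $W$.

(ii) Suppose (N) holds. The norm of $Y$ is the supremum of a sequence in $B^*$, and $K$ has a nonisolated point. By Lemma 3.2, $\Delta$ is well-positioned. The other condition follows from (i).

For the converse, by Theorem 2.2 it suffices to show that $\hat Z$ is atomic when the set $I$ of isolated points is dense. Restriction to $I$ embeds $Z$ in $\ell_\infty(I)$ as an ordered subspace. Given $f\in\ell_\infty(I)$ and $t\in I$, take $p$ from (P) for $\{t\}$. For large $M$, the element $f(t)+Mp$ of $Z$ majorizes $f$ and agrees with it at $t$. Hence (1.1) holds, and $\hat Z=\ell_\infty(I)$.

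**Remark 3.1.** For the symmetric $2\times2$ matrices with the positive semidefinite cone, $K_Z$ is a circle. Taking for $\Delta$ the unit ball, we see that a normed space $Y$ is Asplund if and only if (N) holds for this one three-dimensional range.

**Theorem 3.2.** *For a convex set $\Delta\subset Y$ with $0\in\operatorname{int}\Delta$, the following are equivalent:*

(a) *$Y$ is Asplund and $\Delta$ is well-positioned;*

(b) (2.1) *holds for every Archimedean $Z$, every $X$ and every qualified $\Phi$ with $\operatorname{co}P_YD(\Phi)=\Delta$;*

(c) *there is no gap for any qualified convex $\Phi$ with values in a space $C(K)$ and $P_YD(\Phi)=\Delta$.*

Proof. Theorem 2.2 gives (a)⇒(b), and (b)⇒(c) is clear. Assume (c). Theorem 3.1(i), with $Z=C[0,1]$, shows that $Y$ is Asplund. Now let $K$ be the one-point compactification of the discrete set $B^*\times\mathbb N$. Lemma 3.2, with $J=B^*$, $l_j=j$ and $G_j=\{j\}\times\mathbb N$, shows that $\Delta$ is well-positioned.

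**Theorem 3.3.** *$Z$ is Archimedean if and only if $0$ is the supremum of $W$ in $Z$ for every qualified problem with $Y=\mathbb R$, $\Delta=[-1,1]$ and $\min A_0=0$.*

Proof. Necessity follows from Theorem 2.2. Suppose that $a\not\le0$ and $na\le b$ for all $n\ge1$. We may assume $b\in C$. The set $U=\{u\in Z:ta\le u\text{ for all }t\ge0\}$ contains $b$, and it is stable under sums and positive multiples. Put $X=Z$ and $\Phi(x,y)=x$ on
$$\{(0,0)\}\ \cup\ \big(U\times(0,1]\big)\ \cup\ \big(\{-ta:t\ge0\}\times[-1,0)\big).$$
A convex combination of these points with $y=0$ has first component $0$ or $u-ta$, where $u\in U$ and $t\ge0$. Hence $\min A_0=0$. Condition (Q) holds with $z_1=b$.

Let $(T,w)$ be feasible, and identify $T$ with $T(1)$. At $y=-\frac12$ we find that $u=\frac12T-w$ belongs to $U$. At $y=1$ we then get $w+T\le u$, that is, $3w\le-u\le-3a$. So $-a$ is an upper bound of $W$, although $0\not\le-a$.

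**Remark 3.2.** The supremum in Theorem 2.2 need not be attained. Take $X=\{0\}$, $Z=C[-1,1]$ and $\Phi(y)(t)=|y-t|$ for $|y|\le1$. An optimal multiplier $T\in Z$ would satisfy $yT(t)\le|y-t|-|t|$. This forces $T(t)=-\operatorname{sign}t$ for $t\ne0$, which is impossible.

**Remark 3.3.** Rank one does not suffice for unbounded $\Delta$. Take $X=\{0\}$, $Y=Z=\mathbb R^2$ with the coordinate order, and $\Phi(y)=(y_1-y_2,\,-y_1-y_2)$ for $y\ge(-1,-1)$. The primal value is $0$. The rows of a feasible $T$ satisfy $T_1\le(1,-1)$ and $T_2\le(-1,-1)$. If $T$ has rank one, then $T_1$ is a positive multiple of $T_2$, so $T_{11}<0$. At $y=(-1,0)$ we obtain $w_1<-1$.

## 4. Applications to the Fenchel and Kuhn–Tucker theorems

In this section $Z$ is Archimedean. We use the perturbations of [21, Theorems 2.5 and 4.1].

**Theorem 4.1.** *Let $Y$ be Asplund, $R\in L(X,Y)$, and let $f:D(f)\subset X\to Z$ and $g:D(g)\subset Y\to Z$ be convex. Suppose that $f+g\circ R$ is bounded below and that $\Delta=R(D(f))-D(g)$ is well-positioned. Suppose also that either $g$ is defined and order bounded above near a point of $R(D(f))$, or $\Delta$ is finite-dimensional with $0\in{}^i\Delta$. Then*
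$$\inf_x\,(f(x)+g(Rx))=\sup\{w_1+w_2:\ w_1+TR\le f\text{ on }D(f),\ \ w_2-T\le g\text{ on }D(g)\},$$
*where $w_1,w_2\in Z$ and $T$ runs over the operators $y_1^*\otimes z_1+y_2^*\otimes z_2$.*

Proof. The operator $\Phi(x,y)=f(x)+g(Rx-y)$ is convex and qualified, so Theorem 2.2 applies. With $y'=Rx-y$,
$$\Phi(x,y)-Ty=(f(x)-TRx)+(g(y')+Ty').$$
If $(T,w)$ is feasible, both terms are bounded below, and $w$ is majorized by the sum of their infima. By (1.1), this sum is the supremum of the elements $w_1+w_2$ belonging to $T$. Conversely, each $w_1+w_2$ is a lower bound of $f+g\circ R$.

**Theorem 4.2.** *Let $M\subset X$ be convex, $f:M\to Z$ convex, and $g_1,\dots,g_n:M\to\mathbb R$ convex and bounded below. Suppose that all $g_k$ are negative at some common point, and that $f$ is bounded below on $F=\{x\in M:g_k(x)\le0,\ 1\le k\le n\}$. Then*
$$\inf_Ff=\sup\Big\{w\in Z:\ \exists\,z_1,\dots,z_n\in C,\ \ w\le f(x)+\sum_kg_k(x)z_k\ \text{ for all }x\in M\Big\}.$$

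Proof. Put $g=(g_1,\dots,g_n)$, and $\Phi(x,y)=f(x)$ for $x\in M$, $y\ge g(x)$. The set $\Delta=g(M)+\mathbb R^n_+$ is a neighbourhood of $0$ and contains no line. By Remark 2.1, Theorem 2.2 applies.

Let $(T,w)$ be feasible, and write $Ty=-\sum_ky_kz_k$. Each $y_k$ may be increased without bound, so the Archimedean property gives $z_k\in C$. The choice $y=g(x)$ gives the stated inequality. Conversely, every $w$ in the displayed set is a lower bound of $f$ on $F$.

## 5. The algebraic case

Now $Y$ carries no norm, and we replace (Q) by the hypothesis $0\in{}^i\Delta$ of [21, Theorem 2.3]. We first keep $Z$ arbitrary and determine the admissible domains.

**Theorem 5.1.** *Let $\Delta\subset Y$ be convex with $0\in{}^i\Delta$. The following are equivalent:*

(a) *$\Delta$ is finite-dimensional and contains no line;*

(b) *for every Archimedean $Z$, there is no gap for any $\Phi$ such that $\operatorname{co}P_YD(\Phi)=\Delta$ and $A_0$ is bounded below.*

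Proof. Under (a), apply Remark 2.1 and Theorem 2.2 in $\operatorname{span}\Delta$, and extend the multipliers linearly to $Y$.

Assume (b), and let $q$ be a seminorm on $Y$. Write $q=\sup_{j\in J}l_j$ with $l_j$ linear. Lemma 3.2 uses no norm on $Y$, so we may apply it with $Z=C(K)$, where $K$ is the one-point compactification of the discrete set $J\times\mathbb N$. We get a linear $l$ and a real $c$ with $q+l\le c$ on $\Delta$. Hence $q\le c$ on $\Delta\cap-\Delta$.

If $\Delta$ were infinite-dimensional, $\Delta\cap-\Delta$ would contain a linearly independent sequence $(y_n)$. A seminorm with $q(y_n)=n$ would then give a contradiction. Finally, taking for $q$ a norm shows that $\Delta$ contains no line.

Next we keep the domain arbitrary and determine the admissible ranges.

**Theorem 5.2.** *Let $Z$ be Archimedean, and let $\Pi$ be the set of projections $\pi$ with $\pi\hat Z\subset Z$. The following are equivalent:*

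(a) *$\sup\Pi$ is the identity $I$;*

(b) *there is no gap for any $X$, $Y$ and $\Phi$ such that $0\in{}^i\Delta$ and $(\mathcal D)$ is feasible.*

Proof. Assume (a). Let $(T_0,w_0)$ be feasible, and put $v=\inf A_0\ge w_0$. Theorem 1.1 gives $S\in L(Y,\hat Z)$ with $v+Sy\le z$ on $A$. For $\pi\in\Pi$ put
$$T=T_0+\pi(S-T_0)\in L(Y,Z),\qquad w=w_0+\pi(v-w_0)\in Z.$$
Then $w+Ty=(I-\pi)(w_0+T_0y)+\pi(v+Sy)\le z$ on $A$. The supremum of these elements $w$ is $v$.

Assume (b), and put $\pi_0=I-\sup\Pi$. Fix $v\in C$. Take $X=Z$, $Y=\hat Z$, and $\Phi(x,y)=x$ for $x\ge(v+y)^+$. Then $\Phi$ is convex, $\Delta=Y$, the primal value is $v$, and $(0,0)$ is dual feasible.

By (1.1), a feasible pair satisfies $w+Ty\le(v+y)^+$. Replacing $y$ by $ny$ gives $Ty\le y^+$, so $0\le T\le I$. Thus $T$ belongs to the centre of $\hat Z$. As an ordered algebra, the centre is a space $C(\Omega)$ with $\Omega$ compact and extremally disconnected, and its idempotents are the projections (see [15, Section 3.1]).

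Let $\pi_n$ correspond to the closure of $\{T>1/n\}$. Then $T\le\pi_n+I/n$, and $\pi_n=TR_n$ for some $R_n$ in the centre. Hence $\pi_n\hat Z\subset T\hat Z\subset Z$, so $\pi_0\pi_n=0$ for all $n$. It follows that $\pi_0T=0$.

The choice $y=-v$ gives $w\le Tv$, so $\pi_0w\le0$ for every $w\in W$. By (b), $\pi_0v=0$. Since $v\in C$ was arbitrary, $\pi_0=0$.

**Remark 5.1.** If $Z$ is order complete, then $I\in\Pi$, and the choice $\pi=I$ gives the optimal pair of [21, Theorem 2.3]. Condition (a) is strictly weaker than order completeness. It holds in $C(K)$ whenever the isolated points of $K$ are dense, for instance in the space of convergent sequences.
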